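# Sharp Limits on Smoothly Bounding User Contributions in Private Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

When users hold many data points, a differentially private average has to restrict the influence of each user. This can be done by selecting a subset of the points or by weighting them. For one mean with Laplace noise, Epasto, Mahdian, Mao, Mirrokni and Ren [EMM+20] showed that the worst-case ratio between the variances of the best selection and the best weighting lies between 3/2 and 4.

We determine this ratio and find how it grows in two broader settings. Throughout, ownership is public, the points have independent errors of equal variance, and noise is calibrated to global sensitivity. The ratio of [EMM+20] is exactly an algebraic number $\kappa=1.5649\ldots$. If a point can belong to $k$ users, it is $(\ln\ln k+O(1))^2$. For $d$ group means with public groups and Laplace noise, it is $(1+o(1))(\ln\ln k)^2$ as $k\to\infty$, uniformly in $d$, and it is bounded when $k=1$. With Gaussian noise and $k=1$, it is $(1/4+o(1))\ln d$. Each lower bound is an explicit example, and each upper bound holds for every instance.

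## 1 Introduction

Differential privacy [DMNS06] limits what an algorithm can reveal about any one person. If a person supplies many data points, the noise has to hide their combined effect. A few prolific users can then determine the error of the whole computation.

The usual remedy is *sample limiting*, which keeps at most $h$ points per user [AKMV19]. [EMM+20] proposed using weights instead and asked whether this gives a significant improvement. For the mean, they proved that the variance improves by at most a factor of 4, and gave examples approaching 3/2. For linear regression, they showed an unbounded improvement over a baseline that uses one threshold and picks each user's points at random.

Two things remain unexplained. First, the true constant for the mean is not known. Second, an improvement over a random selection need not be an improvement over a careful one. We therefore ask: how much better can the best weights be than the best subset?

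We answer this question for means and group means, by constructing hard instances and giving rounding procedures that match them.

### 1.1 Our results

The table gives the worst-case ratio of variances. Here $k$ bounds the number of users who own one point, and $d$ is the number of groups.

| Setting | Noise | Ratio |
|---|---|---|
| $k=1$, $d=1$ | Laplace or Gaussian | $\kappa=1.5649\ldots$ |
| $k\to\infty$, $d=1$ | Laplace or Gaussian | $(\ln\ln k+O(1))^2$ |
| $k\to\infty$, any $d$ | Laplace | $(1+o(1))(\ln\ln k)^2$ |
| $k=1$, any $d$ | Laplace | $O(1)$ |
| $k=1$, $d\to\infty$ | Gaussian | $(1/4+o(1))\ln d$ |

In Section 3, as a warm-up, we close the gap between Theorems 2 and 3 of [EMM+20]. A real-valued threshold would lose at most 25/16. The small excess in $\kappa$ comes from having to choose between thresholds 2 and 3.

In Section 4, we let points be shared, as a message is shared by its sender and recipients. Weights now have an unbounded advantage even for a single mean. The separation persists if the average of the selected points is replaced by an arbitrary purely private algorithm analyzed by group privacy. Our main rounding theorem shows that the advantage is only doubly logarithmic in $k$, regardless of the number of points, users or groups.

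In Section 5, we show that the same rounding controls uniform convergence for every function class and every distribution of i.i.d. data. With one owner per point, it loses at most a factor of 2. This limits what any sharper weighted uniform convergence theorem could give for empirical risk minimization (ERM).

In Section 6, we consider label-private regression with one-hot features and one owner per point. The answer depends on the noise. Selection is within a constant factor of weighting under Laplace noise, but can lose a factor of about $\frac14\ln d$ under Gaussian noise.

### 1.2 Related work

For the mean, the interval $[3/2,4]$ of [EMM+20] is the best earlier result that we know. Nonlinear estimators can exploit concentration within a user's data [LSA+21, CFMT22], and [RT25] optimizes clipping for worst-case data. We compare two ways of bounding contributions, and do not claim that either is minimax among all private algorithms.

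The model with shared points is due to [GMM+25]. That paper proves that finding a largest subset under a given cap is NP-hard, and experiments with duplicating points, which is a form of weighting. [CELZ25] gives a distributed selection algorithm. [KJS+23] optimizes weights across tasks under Gaussian noise and compares them with uniform weights. To our knowledge, the ratio between optimal weights and optimal subsets has not been determined in either setting.

For personalized privacy budgets, [CZ26] proves a tight $\Theta(\log^2 n)$ gap between weighting and thresholding. Their proof uses an equal-revenue profile and a harmonic sum, a device also familiar from [Lov75]. We use both ideas. The additional work is to find which range of scales an ownership structure can force.

With no sampling noise, Section 4 compares the fractional matching number of a rank-$k$ hypergraph with the largest ratio of size to maximum degree among its subhypergraphs. Using matchings alone loses a factor of up to $k-1+1/k$ [Für81]. We show that a free choice of degree reduces the worst-case loss to $\ln\ln k+O(1)$. Our proof combines Beck–Fiala rounding [BF81] with the local lemma [EL75], in the spirit of [LLRS01]. It also uses the sorted blocks of [ST93].

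## 2 Preliminaries

### 2.1 Differential privacy

An algorithm $\mathcal A$ is $\varepsilon$-DP if $\Pr[\mathcal A(y)\in E]\le e^\varepsilon\Pr[\mathcal A(y')\in E]$ for all neighboring inputs $y,y'$ and all events $E$.

A statistic with $\ell_1$-sensitivity $\Delta_1$ becomes $\varepsilon$-DP after Laplace noise of variance $2\Delta_1^2/\varepsilon^2$ is added to each coordinate [DMNS06]. A statistic with $\ell_2$-sensitivity $\Delta_2$ becomes $\rho$-zero-concentrated DP after Gaussian noise of variance $\Delta_2^2/(2\rho)$ is added to each coordinate [BS16]. We use only that the variance is proportional to the squared sensitivity.

### 2.2 User-level differential privacy

There are $n$ points, partitioned into nonempty groups $P_1,\dots,P_d$. Point $i\in P_j$ has label $y_i=\beta_j+\xi_i\in[0,B]$. The $\xi_i$ are independent, with mean zero and variance $\sigma^2\ge0$. The goal is to estimate $\beta$.

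User $l\in[m]$ owns a nonempty set $S_l$ of $s_l$ points. Every point has between 1 and $k$ owners. The sets $P_j$ and $S_l$ are public. Two label vectors are neighbors if they agree outside some $S_l$.

### 2.3 Weights and selections

Write $c(S)=\sum_{i\in S}c_i$. A *weighting* is a vector $c\ge0$ with $c(P_j)=1$ for every $j$. It estimates $\beta_j$ by $\sum_{i\in P_j}c_iy_i$ plus noise. The $\ell_p$-sensitivity of these weighted sums is $B\,W_p(c)$, where

$$W_1(c)=\max_l c(S_l),\qquad W_2(c)^2=\max_l\sum_{j=1}^d c(S_l\cap P_j)^2 .$$

The total variance is therefore

$$V_p(c)=\sigma^2\|c\|_2^2+\lambda W_p(c)^2 .$$

For Laplace noise, $p=1$ and $\lambda=2dB^2/\varepsilon^2$. For Gaussian noise, $p=2$ and $\lambda=dB^2/(2\rho)$.

A *selection* is a set $T\subseteq[n]$ that meets every group. It corresponds to the weighting $u^T$ that is uniform on each $T\cap P_j$.

**Definition 1.** $\Gamma_p(k,d)$ is the supremum of $\min_T V_p(u^T)/\min_c V_p(c)$ over all instances with $d$ groups and at most $k$ owners per point, and over all $\sigma\ge0$ and $\lambda>0$.

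For $d=1$ we have $W_1=W_2$, so the type of noise does not matter.

## 3 Warm-up: estimating the mean

In this section $k=d=1$. If $\sigma=0$, keeping one point per user is optimal. Otherwise the ratio depends on $\sigma$ and $\lambda$ only through $\lambda/\sigma^2$, so we set $\sigma=1$. For real $t\geq0$, let $n_t=\sum_l\min(t,s_l)$.

### 3.1 The weighted averaging algorithm

We start with a lower bound on the variance of every weighting. Let $N=1/\min_cV_1(c)$ and $\phi_s(H)=\max_{0\le x\le H}(2x-x^2/s)$.

**Lemma 1.**
$$N\le\max_{H\ge0}\Big(\sum_l\phi_{s_l}(H)-\lambda H^2\Big)\le \bar N:=\max_{t\ge0}\Big(n_t-\frac{\lambda t^2}{4}\Big).$$

*Proof.* Let $c$ be optimal, $x=Nc$ and $H=\max_l x(S_l)$. Then
$$2\sum_ix_i-\|x\|_2^2-\lambda H^2=2N-N^2V_1(c)=N.$$
The first inequality follows from $\sum_{i\in S_l}x_i^2\ge x(S_l)^2/s_l$. The second follows from $\phi_s(H)\le\min(2H,s)$, with $t=2H$. ∎

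### 3.2 The sample limiting algorithm

For $t>0$, put $v'(t)=1/n_t+\lambda t^2/n_t^2$. For an integer $h\ge1$, keeping $\min(h,s_l)$ points of each user gives variance at most $v'(h)$. Conversely, a selection whose largest contribution is $h$ has at most $n_h$ points, so its variance is at least $v'(h)$.

The best selection thus has variance $\min_{h\in\mathbb N}v'(h)$. It coincides with the best sample limiting algorithm of [EMM+20].

**Lemma 2.** *The maximizer $\tau>0$ in the definition of $\bar N$ satisfies $\bar N\,v'(\tau)\le25/16$.*

*Proof.* With $x=\lambda\tau^2/n_\tau$, the product equals $(1-x/4)(1+x)$. This is largest at $x=3/2$. ∎

### 3.3 Comparing the variances

Define
$$f(x)=\frac{(x^2+10x+18)(5x+6)}{(x+2)(x+3)(5x+12)},\qquad \kappa=\max_{x>0}f(x).$$
The derivative of $f$ has the sign of $1080+72x-1050x^2-600x^3-95x^4$. By Descartes' rule of signs, this polynomial has one positive root $x^*$. It lies in $(0.83,0.84)$, and $\kappa=f(x^*)=1.5649\ldots$.

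**Theorem 1.** *$\Gamma_1(1,1)=\kappa$.*

Both directions use the convex quadratic $F_w(z)=(1+w)(1-z+z^2/w)$, whose vertex is at $w/2$. If $n_t=a+bt$ with $a,b>0$, substitution gives
$$\Big(a+\frac{b^2}{\lambda}\Big)v'(t)=F_w\Big(\frac{bt}{a+bt}\Big),\qquad w=\frac{b^2}{\lambda a}. \tag{1}$$

For $x>0$, let $z_-=2/(2+x)$, $z_+=3/(3+x)$ and $w(x)=z_-+z_+$. When $w=w(x)$,
$$F_w(z_-)=F_w(z_+)=(1+w)\Big(1-\frac{z_-z_+}{w}\Big)=f(x). \tag{2}$$
Hence $F_w\le f(x)$ on $[z_-,z_+]$, and $F_w\ge f(x)$ outside $(z_-,z_+)$.

**Example 1.** Fix a rational $x=a/b\ge0.8$ and let $w=w(x)$. There are $a$ users with one point each and $b$ users with $s$ points each. Set $\lambda=b^2/(aw)$.

*Proof of the lower bound in Theorem 1.* Spread weight $1/(1+w)$ evenly over the small users' points, and weight $w/(1+w)$ evenly over the large users' points. Since $xw(x)\ge1$ for $x\ge0.8$, the large users determine $W_1$. As $s\to\infty$, the variance tends to
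$$\frac1{a(1+w)^2}+\frac{\lambda w^2}{b^2(1+w)^2}=\frac1{a+b^2/\lambda}.$$

For an integer $1\le h\le s$, the number $h/(h+x)$ lies outside $(z_-,z_+)$. By (1) and (2), $v'(h)\ge f(x)/(a+b^2/\lambda)$. Thresholds above $s$ do not help. Now let $x\to x^*$. ∎

The upper bound rounds $\tau$ to a neighboring integer. It is proved in Appendix A.

## 4 Extension to shared data points

We now allow up to $k$ owners per point.

**Theorem 2.** *There is an absolute constant $C$ such that, for all $k\ge16$ and $d\ge1$,*
$$\ln\ln k-3\le\sqrt{\Gamma_1(k,1)}\le\ln\ln k+C,$$
$$\ln\ln k-3\le\sqrt{\Gamma_1(k,d)}\le\ln\ln k+\ln\ln\ln k+C .$$

### 4.1 An unbounded gap

The lower bound is trivial unless $\ln\ln k>3$, so assume this. Write $\Delta(T)=\max_l|T\cap S_l|$.

The example has many levels, and level $h$ is suited to a cap of $h$. A smaller cap discards much of that level, while a larger cap adds unnecessary noise. Weights can serve all levels at once.

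**Example 2.** Let $d=1$ and $H=\lfloor(\ln k)/3\rfloor$. For $1\le g<H$, let $r_g=\lceil H^2/g\rceil$. Let $N$ be a multiple of $H\prod_gr_g$.

- For $1\le h<H$, level $h$ has $N(1-h/H)$ points. Thus $n=N(H-1)/2$.
- For each $1\le g<H$, partition the points of levels at least $g$ into *$g$-clusters* of size $r_g$.
- Every $g$-element subset of a $g$-cluster is the set of points of one user.

**Claim 1.** *In Example 2, every point has between 1 and $k$ owners. Every selection has $\Delta(T)/|T|\ge1/N$. For some $\nu\ge N(\ln\ln k-3)$, there is a weighting with $W_1(c)\le1/\nu$ and $\|c\|_2^2\le2N/\nu^2$.*

*Proof.* Every point has an owner with $g=1$. A point lies in at most one $g$-cluster for each $g$. Using $r_g\le2H^2/g$ and $g^g\ge g!$, its number of owners is at most
$$\sum_g\binom{r_g}{g}\le2^H\sum_g\Big(\frac{H^g}{g!}\Big)^2\le2^He^{2H}\le k .$$

Let $\Delta=\Delta(T)$. If $\Delta\ge H-1$, then $|T|\le n\le N\Delta$. Otherwise, each $(\Delta+1)$-cluster contains at most $\Delta$ selected points, because any $\Delta+1$ of its points have a common owner. There are at most $n/r_{\Delta+1}\le N(\Delta+1)/(2H)$ such clusters, and they cover all levels above $\Delta$. Counting the lower levels in full gives
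$$|T|\le N\Delta\Big(1-\frac{\Delta+1}{2H}\Big)+\Delta\cdot\frac{N(\Delta+1)}{2H}=N\Delta .$$

Finally, give each point of level $h$ the weight $1/(h\nu)$, where
$$\nu=N\sum_{h=1}^{H}\Big(\frac1h-\frac1H\Big)\ge N\big(\ln(H+1)-1\big)\ge N(\ln\ln k-3).$$
These weights sum to 1. A user with $g$ points owns only points of levels at least $g$, so her total weight is at most $1/\nu$. Also $\|c\|_2^2\le N\nu^{-2}\sum_h h^{-2}\le2N/\nu^2$. ∎

Since $W_1(u^T)=\Delta(T)/|T|$, taking $\sigma=0$ proves the lower bound of Theorem 2 for $d=1$. For larger $d$, use $d$ copies with separate users.

The separation does not depend on how the selected points are processed.

**Corollary 1.** *Let $0<\varepsilon\le1$. Take Example 2 with $N\ge1/\varepsilon$ and i.i.d. Bernoulli$(\beta)$ labels, where $0\le\beta\le\alpha:=1/(2\varepsilon N)$. Suppose a procedure chooses $T$ independently of the labels, and then runs on $T$ any algorithm that is $(\varepsilon/\Delta(T))$-DP for a change of one point. Its worst-case mean squared error is at least $(\ln\ln k-3)^2/192$ times that of $\varepsilon$-DP weighted averaging with the weights of Claim 1.*

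*Proof.* Fix $T$. Changing one label moves the output law by at most $\varepsilon/\Delta(T)$ in total variation. Under $\beta=\alpha$, the expected number of selected ones is $\alpha|T|$. The output laws under $\beta=0$ and $\beta=\alpha$ are therefore within distance $\alpha|T|\varepsilon/\Delta(T)\le1/2$. This remains true after averaging over $T$.

Under one of these two values, the error is then at least $\alpha/2$ with probability at least $1/4$. The mean squared error is at least $1/(64\varepsilon^2N^2)$. Weighted averaging has error at most $\alpha\cdot2N/\nu^2+2/(\varepsilon\nu)^2\le3/(\varepsilon\nu)^2$. ∎

### 4.2 The rounding algorithm

A selection needs enough points to control sampling error. The following condition expresses this.

**Definition 2.** A selection $T$ is *$G$-spread for $c$* if, in every group $P_j$, the $|T\cap P_j|$ largest weights of $c$ sum to at least $1/G$.

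By Cauchy–Schwarz, this implies $1/|T\cap P_j|\le G^2\sum_{i\in P_j}c_i^2$. Summing over groups gives $\|u^T\|_2\le G\|c\|_2$.

Let $\gamma=\ln\ln(k+2)$.

**Theorem 3.** *For every instance and every weighting $c$, there is a selection $T$ that is $G$-spread for $c$ and has $W_1(u^T)\le G\,W_1(c)$, where:*

1. *$G=2$ if $k=d=1$;*
2. *$G=\gamma+O(1)$ if $d=1$;*
3. *$G=\gamma+\ln(1+\gamma)+O(1)$ in general.*

*The implied constants are absolute.*

Such a selection has $V_1(u^T)\le G^2V_1(c)$ for all $\sigma$ and $\lambda$. This gives the upper bounds of Theorem 2.

We need one consequence of standard rounding tools, proved in Appendix B.

**Lemma 3.** *Let $L=C_0\ln(k+2)$ for a sufficiently large absolute constant $C_0$. Let $q\in[0,1]^n$, and consider a finite family of subsets of $[n]$, called blocks. Suppose each point is in at most $k+1$ blocks, and $q(Q)\le3L$ for each block $Q$. Then some set $R$ satisfies $\big||R\cap Q|-q(Q)\big|\le L/2$ for every block $Q$.*

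*Proof of Theorem 3.* Write $W=W_1(c)$.

For part 1, let $h\le\max_ls_l$ be the largest integer with $h/n_h\le2W$. It exists because $1/m\le W$. Sample limiting at $h$ has $W_1(u^T)\le2W$. If $h=\max_ls_l$, it keeps every point. Otherwise, at most $n_{h+1}/(h+1)<1/(2W)$ users own more than $h$ points. Their total weight is below $1/2$, and all points of the other users are kept. In both cases $c(T)\ge1/2$, so $T$ is 2-spread.

For parts 2 and 3, fix a parameter $\Lambda\ge4L$ and set
$$G_0=\ln(2\Lambda)+9,\qquad w=\min(W,1/G_0),\qquad M_0=\Big\lceil\frac{\Lambda}{G_0w}\Big\rceil .$$
Then $\Lambda\le M_0\le2\Lambda/(G_0w)$. Within a group, sort the weights as $c_{(1)}\ge c_{(2)}\ge\cdots$, padding with zeros. Let $A(r)$ be the sum of the first $r$.

**Groups of type I.** These are the groups in which $rc_{(r)}\ge1/G_0$ for some $r$. Select the first $r$ points. Then $A(r)\ge1/G_0$, and $u_i^T\le G_0c_i$ throughout the group.

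**Groups of type II.** In every other group, $c_{(r)}\le\min(w,1/(G_0r))$ for all $r$. Therefore
$$A(M_0)\le\int_0^{M_0}\min\Big(w,\frac1{G_0x}\Big)dx=\frac{1+\ln(G_0wM_0)}{G_0}\le1-\frac8{G_0}.$$
For such a group $P_j$, let $M_j$ be the least integer $r\ge M_0$ with $A(r)\ge1/G_0$. If $M_j>M_0$, then $A(M_j)\le2/G_0\le1-8/G_0$. In either case, the points after the first $M_j$ have total weight $\mu_j\ge8/G_0$.

Set $q_i=2M_jc_i/\mu_j$ on those points, and $q_i=0$ elsewhere. Then $q(P_j)=2M_j$, and
$$\frac{q_i}{M_j}\le\frac{G_0c_i}{4}\qquad(i\in P_j). \tag{3}$$
Also $q_i\le1$, since every point with $q_i>0$ has $c_i\le1/(G_0M_j)$.

We form two kinds of blocks.

- Partition each type II group into blocks of $q$-mass between $L$ and $3L$. To do so, cut whenever the mass reaches $L$, and merge the remainder into the last block.
- For each user, list her type II points in nondecreasing order of $M_j$. Cut the list into consecutive blocks $Q_1,Q_2,\dots$ of mass below $L+1$, all but the last having mass at least $L$.

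Each point lies in at most $k+1$ blocks, so Lemma 3 gives a set $R$. Each group block $Q$ has $|R\cap Q|\ge q(Q)/2$. Thus $|R\cap P_j|\ge M_j$, and we select exactly $M_j$ of these points. The resulting selection $T$ is $G_0$-spread.

**Bounding a user's weight.** Each user block contains at most $L+1+L/2\le2L$ selected points. Block $Q_1$ therefore contributes at most $2L/M_0$ to her weight.

A selected point of $Q_{t+1}$ has weight at most the smallest value of $1/M_j$ on $Q_t$. Since $q(Q_t)\ge L$, inequality (3) bounds that value by $G_0c(Q_t)/(4L)$. So $Q_{t+1}$ contributes at most $G_0c(Q_t)/2$.

Let $S_l^{\rm I}$ and $S_l^{\rm II}$ be her points of the two types. We obtain
$$u^T(S_l)\le G_0\,c(S_l^{\rm I})+\frac{G_0}{2}c(S_l^{\rm II})+\frac{2L}{\Lambda}G_0W, \tag{4}$$
where the last term is absent if no group has type II.

If $d=1$, take $\Lambda=4L$. Only one type occurs, so (4) is at most $G_0W$, and $G_0=\gamma+O(1)$.

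In general, take $\Lambda=4L(1+\gamma)$. Then $G_0=\gamma+\ln(1+\gamma)+O(1)$, and the last term of (4) is $O(W)$. ∎

## 5 Extension to empirical risk minimization

Let $d=1$, and let the points $X_1,\dots,X_n$ be i.i.d. from an arbitrary distribution. For a countable class $\mathcal F$ of integrable functions, define
$$\operatorname{Dev}(c)=\sup_{g\in\mathcal F}\Big|\sum_ic_i\big(g(X_i)-\mathbb Eg(X_1)\big)\Big| .$$
Lipschitz losses on a Euclidean parameter set reduce to a countable class by taking a dense set of parameters.

**Theorem 4.** *If a fixed selection $T$ is $G$-spread for $c$, then for every convex nondecreasing $\psi:[0,\infty)\to[0,\infty)$,*
$$\mathbb E\,\psi\big(\operatorname{Dev}(u^T)\big)\le\mathbb E\,\psi\big(G\operatorname{Dev}(c)\big).$$

*Proof.* The law of $\operatorname{Dev}(u^T)$ depends only on $|T|$. We may thus assume that $T$ holds the $|T|$ largest weights, so $c(T)\ge1/G$.

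Let $\mathcal G$ be generated by the unordered multiset $\{X_i:i\in T\}$. By symmetry inside $T$ and independence outside it,
$$\mathbb E\Big[\sum_ic_i(g(X_i)-\mathbb Eg)\,\Big|\,\mathcal G\Big]=c(T)\sum_iu^T_i(g(X_i)-\mathbb Eg).$$
Hence $\operatorname{Dev}(u^T)\le G\,\mathbb E[\operatorname{Dev}(c)\mid\mathcal G]$. Jensen's inequality completes the proof. ∎

The ERM analysis of [EMM+20] bounds excess risk by $\mathbb E\operatorname{Dev}(c)+A\,W_1(c)$, with $A$ independent of $c$. Their quantile analysis uses the same two quantities.

By Theorems 3 and 4, with one owner per point, some sample limiting threshold makes this bound at most twice as large. This holds even if the deviation is evaluated exactly for the given loss and distribution, and the threshold depends on neither. The comparison is between these bounds, which may exceed the actual excess risks.

## 6 Linear regression with label privacy

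In this section $k=1$. Group means are the case of linear regression in which point $i\in P_j$ has the public feature vector $e_j$. A selection followed by least squares gives $u^T$.

### 6.1 Laplace noise

The generalized weighted averaging algorithm of [EMM+20] allows any matrix $C$ with $CX=I_d$. For one-hot features, our weightings already contain an optimal choice. To see this, zero the entries of row $j$ outside $P_j$, take absolute values, and divide by the row sum, which is at least 1. No entry grows in magnitude, so the variance does not increase.

Theorem 3 now gives the following.

**Corollary 2.** *For one-hot features, one owner per point and Laplace noise, least squares on a suitable subset has variance within an absolute constant factor of optimal generalized weighted averaging, in every dimension.*

Example 3 of [EMM+20] has one-hot features and an unbounded gap against random sample limiting. By Corollary 2, no one-hot example has such a gap against the best subset. The corollary makes no claim about general features.

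### 6.2 An unbounded gap with Gaussian noise

Under $\ell_2$-sensitivity, a user can put weight $1/r$ into each of $r^2$ groups for the cost of weight 1 in a single group. Selection cannot fully exploit this.

**Theorem 5.** *For every $d$, $\Gamma_2(1,d)\ge\frac14\ln d-1$. As $d\to\infty$, $\Gamma_2(1,d)\le(\frac14+o(1))\ln d$.*

**Example 3.** Let $\sigma=0$ and $N=\lfloor\sqrt d\rfloor$. Each group has $N$ points, with ranks $1,\dots,N$. For each rank $r$, partition the groups into $\lceil d/(2r-1)^2\rceil$ batches of size at most $(2r-1)^2$. For each batch, one user owns its points of rank $r$.

*Proof of the lower bound.* Let
$$H=\sum_{r=1}^N\frac1{2r-1}\ge\tfrac12\ln(2N+1)\ge\tfrac14\ln d .$$
Giving rank $r$ the weight $1/((2r-1)H)$ yields $W_2(c)^2\le1/H^2$.

Assign the price $\pi_l=2r-1$ to each user of rank $r$. The prices sum to at most $dH+N^2\le d(H+1)$. Any $M$ distinct positive odd numbers sum to at least $M^2$. So for every selection,
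$$\sum_l\pi_l\sum_ju^T(S_l\cap P_j)^2=\sum_j\frac{\sum_{i\in T\cap P_j}(2\operatorname{rank}(i)-1)}{|T\cap P_j|^2}\ge d .$$
Thus $W_2(u^T)^2\ge1/(H+1)$, and the ratio is at least $H^2/(H+1)\ge H-1$. ∎

The upper bound is proved in Appendix C. Its main step draws a separate random weight threshold for each group, so that most users are not overweighted in many groups at once.

## 7 Conclusion

For a mean with one owner per point, weights reduce the variance of the best sample limiting algorithm by at most the factor $\kappa$, and this is sharp. Shared points make the advantage unbounded, as do many groups under Gaussian noise. In both cases we found the growth rate and its leading constant.

Our comparisons do not cover privacy amplification from keeping a random selection secret. We also leave open whether the term $\ln\ln\ln k$ in Theorem 2 is needed when there are many groups.

## A Missing proofs of Section 3

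*Proof of the upper bound in Theorem 1.* We find an integer $h\ge1$ with $Nv'(h)\le\kappa$. Note that
$$\kappa\ge f(4/5)>1.5648>\frac{25}{16}+\frac1{640}.$$
If $\tau$ is an integer, Lemmas 1 and 2 suffice.

Otherwise, let $j<\tau<j+1$ with $j$ an integer. On $[j,j+1]$ we have $n_t=a+bt$, where $a=\sum_{l:s_l\le j}s_l$ and $b=|\{l:s_l>j\}|$. Stationarity at $\tau$ gives $b=\lambda\tau/2>0$, and so $\bar N=a+b^2/\lambda$.

**Case 1 ($a=0$).** This includes $j=0$. Here $v'(t)=1/(bt)+\lambda/b^2$ decreases on $[\tau,j+1]$. By Lemma 2, $Nv'(j+1)\le25/16$.

**Case 2 ($a>0$ and $j\ge2$).** Let $w=b^2/(\lambda a)$ and $z(t)=bt/(a+bt)$. By (1), $\bar Nv'(t)=F_w(z(t))$ on $[j,j+1]$.

If $w/2\notin(z(j),z(j+1))$, this function is monotone on the interval. One endpoint is then at least as good as $\tau$, and Lemma 2 applies.

Otherwise $0<w<2$, so $w=w(x)$ for some $x>0$. The odds $z/(1-z)$ at $z_+$ and at $z_-$ have ratio $3/2$. The odds at $z(j+1)$ and at $z(j)$ have ratio $(j+1)/j\le3/2$. We therefore cannot have both $z(j)<z_-$ and $z(j+1)>z_+$. Since $z(j)<w/2<z(j+1)$, one of these two values lies in $[z_-,z_+]$. By (2), the corresponding threshold satisfies $Nv'(h)\le f(x)\le\kappa$.

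**Case 3 ($a>0$ and $j=1$).** Now $a+b=m$, and $\tau<2$ gives $\lambda>b$. The first inequality of Lemma 1 yields
$$N\le\max_{H\ge0}\big(a\phi_1(H)+2bH-\lambda H^2\big).$$
The expression decreases for $H\ge1$. For $H\le1$, it equals $2mH-(a+\lambda)H^2$. Thus $N\le m\eta$, where $\eta=m/(a+\lambda)<1$.

Put $q=b/m$. Substituting $\lambda=m(1/\eta-1+q)$, $n_1=m$ and $n_2=m(1+q)$ gives
$$Nv'(1)\le1+\eta q,\qquad Nv'(2)\le\frac{4+\eta(5q-3)}{(1+q)^2}.$$
If $\eta q\le9/16$, the first bound is at most $25/16$. If $q\ge3/5$, the second is at most $(1+5q)/(1+q)^2\le25/16$.

In the remaining case, $\eta>9/(16q)$ and $9/16<q<3/5$. Let $\zeta=3-5q\in(0,1)$. Then
$$Nv'(2)\le\frac{109q-27}{16q(1+q)^2}=\frac{25}{16}+\frac{\zeta(3-19\zeta+\zeta^2)}{80q(1+q)^2}.$$
The last numerator is at most $\zeta(3-18\zeta)\le1/8$, and $q(1+q)^2>1$. Hence $Nv'(2)\le25/16+1/640<\kappa$. ∎

## B Missing proofs of Section 4

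We use three standard results.

- **Beck–Fiala theorem [BF81].** Suppose each index lies in at most $t$ sets of a family. Then every real vector $v$ has a rounding $z_i\in\{\lfloor v_i\rfloor,\lceil v_i\rceil\}$ with $|z(Q)-v(Q)|\le t$ for each set $Q$ of the family.
- **Local lemma [EL75].** Suppose each of finitely many events has probability at most $p$, and is mutually independent of all but at most $t\ge1$ of the others. If $4pt\le1$, then with positive probability none occurs.
- **Bernstein's inequality.** Let $Y$ be a sum of independent variables in $[0,b]$, with $\mathbb EY\le\mu$. Then each of $\Pr[Y-\mathbb EY>x]$ and $\Pr[\mathbb EY-Y>x]$ is at most $\exp\big(-x^2/(2b\mu+2bx/3)\big)$.

*Proof of Lemma 3.* Round $(k+1)q$ by the Beck–Fiala theorem and divide by $k+1$. This gives $q'\in[0,1]^n$ with $|q'(Q)-q(Q)|\le1$ for every block, so $q'(Q)\le4L$. Every nonzero entry of $q'$ is at least $1/(k+1)$. Each block therefore contains at most $4L(k+1)$ points of its support.

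Include each point in $R$ independently with probability $q'_i$. Call a block $Q$ bad if $\big||R\cap Q|-q'(Q)\big|>L/4$. By Bernstein's inequality, this has probability at most $2e^{-L/140}$. The event shares nonconstant variables with at most $4L(k+1)^2$ others.

For $C_0$ large enough, $32L(k+1)^2e^{-L/140}\le1$ for all $k\ge1$. The local lemma gives an outcome with no bad block. The total error in each block is then at most $L/4+1\le L/2$. ∎

## C Missing proofs of Section 6

Throughout, $k=1$. For a vector $v$, write $v_{lj}=v(S_l\cap P_j)$. We call $S_l\cap P_j$ a *cell*.

**Lemma 4.** *Let $R\subseteq P_j$ have $c(R)\ge\theta>0$. There are a value $t\in\{c_i:i\in R\}$ and a nonempty set $T_j\subseteq R$ such that*
$$\frac1{|T_j|}\le\frac4{\theta^2}\sum_{i\in P_j}c_i^2,\qquad\frac{|T_j\cap S_l|}{|T_j|}\le\frac2\theta(c_{lj}+t)\quad\text{for all }l .$$

*Proof.* Let $t>0$ be a weighted median. That is, the points of $R$ with $c_i\le t$ have total weight at least $\theta/2$, and so do those with $c_i\ge t$. The second property gives $\sum_{i\in P_j}c_i^2\ge t\theta/2$.

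Let $x_l$ be the weight of user $l$'s points in $R$ with $c_i\le t$. She has at least $\lceil x_l/t\rceil$ such points, and we select that many. Then $|T_j|\ge\theta/(2t)$, and both inequalities follow. ∎

*Proof of the upper bound in Theorem 5.* Fix a weighting $c$, and let $d$ be sufficiently large. Set
$$W=W_2(c),\qquad D=\ln d,\qquad a=W/\sqrt d,\qquad b=W/D^4,\qquad\theta=D^{-1/4}.$$
Call a point *tiny* if $c_i\le a$. Call it *heavy* if its cell has weight above $b$. Call it *regular* if it is neither.

Every cell has weight at most $W$. The heavy points of a group therefore split into at most $J=\lceil4\log_2D\rceil$ classes, with cell weights within a factor of 2 in each class.

**Step 1: easy groups.** Call a group *easy* if its tiny points, or one of its heavy classes, have weight at least $\theta$. Apply Lemma 4 to that set.

For tiny points, $t\le a$. For a heavy class, $t\le2c_{lj}$ for every user represented in the class, and other users have no selected points. In both cases the resulting weights satisfy $u_{lj}\le(2/\theta)(3c_{lj}+a)$. By the triangle inequality and Lemma 4,
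$$\sum_{j\text{ easy}}u_{lj}^2\le64\sqrt D\,W^2,\qquad\sum_{j\text{ easy}}\sum_{i\in P_j}u_i^2\le4\sqrt D\,\|c\|_2^2. \tag{5}$$

**Step 2: random thresholds.** Consider any other group. Its regular points have weight at least $1-(J+1)\theta$, and each has $a<c_i\le b$.

Let $n(t)$ count its regular points with $c_i>t$. Their total weight is $\int_0^bn(t)\,dt$. Define
$$I=\{t\in[a/D,b]:t\,n(t)\ge D^{-2}\}.$$
Since $n(t)\le1/a$, the interval $[0,a/D]$ contributes at most $1/D$ to the integral. Since $\ln(bD/a)\le D/2$, the set $[a/D,b]\setminus I$ contributes at most $1/(2D)$. Therefore
$$\int_In(t)\,dt\ge\mu:=1-(J+1)\theta-2/D=1-o(1).$$

Let $Z=\int_I2t\,n(t)^2dt$. By Cauchy–Schwarz,
$$\mu^2\le Z\int_I\frac{dt}{2t}\le\frac{ZD}{4},\qquad\text{so}\qquad\frac1Z\le K:=\frac{D}{4\mu^2}.$$

Independently for each such group, draw $t\in I$ with density $2t\,n(t)^2/Z$. Let $v$ be uniform on the group's regular points with $c_i>t$, and let $v$ be zero on easy groups. For every point,
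$$\mathbb Ev_i^2\le\frac1Z\int_0^{c_i}2t\,dt\le Kc_i^2,\qquad v_i\le D^2c_i. \tag{6}$$
The second inequality holds because a chosen point has $v_i=1/n(t)\le D^2t$.

Minkowski's inequality now gives $\mathbb Ev_{lj}^2\le Kc_{lj}^2$. Heavy cells receive no weight, so (6) also gives $v_{lj}^2\le D^4b^2=W^2/D^4$.

**Step 3: removing overloaded users.** Call user $l$ *overloaded* if $\sum_jv_{lj}^2>(K+1)W^2$. This sum has independent terms and mean at most $KW^2$. By Bernstein's inequality, she is overloaded with probability at most
$$\exp\big(-D^4/(2K+1)\big)\le d^{-3}.$$
The total $c$-weight of all points is $d$. By Markov's inequality, overloaded users hold total $c$-weight at most $1/d$, except with probability at most $1/d$.

By (6) and Markov's inequality, $\|v\|_2^2\le(K+1)\|c\|_2^2$ with probability at least $1/(K+1)>1/d$. We can thus fix an outcome with both properties.

Delete the overloaded users' points from the groups of Step 2. By (6), each group loses at most a $D^2/d$ fraction of its chosen points. It stays nonempty, and its remaining weights grow by a factor of at most $(1-D^2/d)^{-1}$.

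Together with (5), this gives a selection $T$ with $\|u^T\|_2^2\le K'\|c\|_2^2$ and $W_2(u^T)^2\le K'W^2$, where
$$K'=64\sqrt D+\frac{K+1}{(1-D^2/d)^2}=\Big(\frac14+o(1)\Big)\ln d .$$
Hence $V_2(u^T)\le K'V_2(c)$ for all $\sigma$ and $\lambda$. ∎
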